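# Minimax Rates for Untruncated Location Functions in Censored Location-Scale Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a randomly right censored response $Y$ depend on a covariate $X\in[0,1]^d$ through a nonparametric location-scale model with $\beta$-Hölder location and scale. Heuchenne and Van Keilegom obtained a uniform rate of convergence for a truncated version of the conditional mean, and of other L-functionals, in this model.

We remove the truncation and determine the exponent of the minimax uniform rate for the conditional mean. We assume that the design density is bounded above and below, and that two conditional quantiles are regular and observable at every $x$. The error has $p>1$ moments and the observed residual has one. The error hazard and the follow-up are controlled by powers $\alpha\in(0,1]$ and $\kappa\ge0$ of the error survival function. The censoring distribution need not be smooth. The exponent is
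$$\min\Big\{\frac{\beta}{2\beta+d},\ \frac{1-1/p}{\gamma}\Big\},\qquad \gamma=\max\Big\{1+\kappa,\ \frac{\alpha d}{\beta}+\min(2\alpha,1+\kappa)\Big\}.$$
It can be smaller than both the exponent for complete data and the exponent for known location and scale. For $p=2$, $\alpha=1$ and $\kappa=0$ it equals $\beta/(2\beta+2d)$, so that censoring doubles the effective dimension.

KEY WORDS: Estimator selection; L-functional; Minimax rate; Moment matching; Nelson–Aalen estimator; Nonparametric regression; Right censoring.

## 1 Introduction

Let $Y$ be a response and $X$ a covariate with values in $R_X=[0,1]^d$. The data are $n$ independent copies of $(X,Z,\Delta)$, where $Z=Y\wedge C$ and $\Delta=I(Y\le C)$. The censoring time $C\le\infty$ is independent of $Y$ given $X$. We work under the model
$$Y=m^0(X)+\sigma^0(X)\varepsilon,\qquad \varepsilon\text{ independent of }X.\tag{1.1}$$
Our target is a location function
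$$m(x)=a_0\int_0^1F^{-1}(s|x)J(s)\,ds+\sum_{j=1}^ka_jF^{-1}(s_j|x),\tag{1.2}$$
where $F(\cdot|x)$ is the distribution of $Y$ given $X=x$, $\int_0^1J=1$ and $\sum_{j=0}^ka_j=1$. The main example is the conditional mean.

Van Keilegom and Akritas (1999) showed that (1.1) allows tail information to be carried from lightly censored to heavily censored regions. Heuchenne and Van Keilegom (2005a), hereafter HVK, used this idea to estimate (1.2) for $d=1$. They estimate $m^0$ and $\sigma^0$ from the central part of $F(\cdot|x)$, apply the Kaplan–Meier estimator to the pooled residuals, and stop at a fixed point $T$. Their Theorem 3.1 gives the uniform rate $(na_n)^{-1/2}(\log a_n^{-1})^{1/2}$, for a bandwidth with $na_n^4\to0$. The quantity estimated is a truncated functional $m^T(x)$, whose distance from $m(x)$ does not decrease with $n$.

In related work, Heuchenne and Van Keilegom (2005b) use synthetic responses. Linton, Mammen, Nielsen and Van Keilegom (2011) treat truncated means and medians under general filtering, and obtain an oracle property in a multiplicative model. In linear regression, consistency for the untruncated mean was proved by Lai and Ying (1991) and Ding and Nan (2015). To our knowledge, the best possible rate for $m$ itself under (1.1) has not been determined.

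We find its exponent. Let $S$ and $f$ be the survival function and density of $\varepsilon$, and let $C^0=(C-m^0(X))/\sigma^0(X)$. Apart from conditions on the design, on the centre of the distribution and on the first moment of the observed residual, we assume that $m^0$ and $\sigma^0$ are $\beta$-Hölder and that
$$E|\varepsilon|^p\le M,\qquad (1+|t|)f(t)\le MS(t)^{1-\alpha},\qquad P(C^0\ge t)\ge S(t)^\kappa/M\tag{1.3}$$
whenever $S(t)>0$. Put $D=d/\beta$, $\nu=1-1/p$ and
$$\gamma=\max\{1+\kappa,\ \alpha D+\min(2\alpha,1+\kappa)\},\qquad \rho=\min\{1/(2+D),\ \nu/\gamma\}.\tag{1.4}$$
We construct an estimator whose uniform error is of order $n^{-\rho}$, up to logarithms. We also show that, for large $M$, no estimator of the conditional mean has a better exponent.

One might expect $1+\kappa$ in place of $\gamma$, since this is what the scarcity of uncensored tail observations dictates. There is a further obstacle. Residuals computed from estimated functions are slightly misaligned, and this hides whether a censored point lies just before or just after a cluster of failures. The difference matters for the mass assigned to everything beyond the cluster. Bladt, Henzi, van den Heuvel and Ziegel (2026) show in another setting how badly the Kaplan–Meier estimator can behave on pooled samples. Our lower bound shows that here the difficulty affects every estimator.

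When $2\alpha>1+\kappa$, we estimate each layer of the tail in a single cube, whose size shrinks with the depth of the layer. The alignment of the residuals in that cube is chosen by pairwise tests. Selection by tests is an old idea (Birgé, 1983; Yatracos, 1985), and so is model checking by martingale residuals (Lin, Wei and Ying, 1993). What we add is a choice of test intervals on which censoring cannot cancel the signal.

The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Hiding a feature of the errors behind a random regression function is familiar from variance estimation; see Wang, Brown, Cai and Levine (2008), Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026). Here the regression function and the censoring distribution have to be randomized jointly.

Section 2 defines the estimator. The results are stated in Section 3 and illustrated in Section 4. The full list of assumptions and the proofs are in the Appendix.

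## 2 Notations and description of the method

Fix $0<s_a<s_b<1$ and normalize (1.1) by $P(\varepsilon\le0)=s_a$ and $P(\varepsilon\le1)=s_b$. Thus $m^0$ and $m^0+\sigma^0$ are two conditional quantiles. Let $E^0=(Z-m^0(X))/\sigma^0(X)$, $\Lambda=-\log S$ and $\Lambda(y|x)=-\log(1-F(y|x))$. Inverses are defined by $A^{-1}(z)=\inf\{t:A(t)\ge z\}$. With $t_z=\Lambda^{-1}(z)$ and $z(s)=-\log(1-s)$,
$$F^{-1}(s|x)=m^0(x)+\sigma^0(x)\,t_{z(s)}.$$
Define
$$\delta_n=\Big(\frac{\log n}{n}\Big)^{1/(2+D)},\qquad \delta_{n\ell}=\delta_ne^{\gamma\ell/(2+D)},\qquad L=\Big\lfloor\frac1\gamma\log\frac{n}{(\log n)^{7+3D}}\Big\rfloor.$$
Then $\delta_{n\ell}\le(\log n)^{-3}$ for $\ell\le L$. Discarding at most two observations, we split the sample into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of equal size.

**A selection procedure.** Its inputs are a level $\ell>0$, a side length $h$, an integer $N$ and a tolerance $\eta\in[1/N,1]$. Partition $R_X$ into cubes of side $h$. Each cube $Q$, with centre $x_Q$, is treated separately, using only the observations with $X_i\in Q$.

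A *candidate* is a pair $\theta=(u,v)$ of polynomials in $x-x_Q$ of degree less than $\beta$. Their coefficients are multiples of $n^{-2}$ in $[-2M,2M]$, and $v\ge1/(2M)$ on $Q$. Let $E_i^\theta=(Z_i-u(X_i))/v(X_i)$. From $\mathcal D_1$ compute the Nelson–Aalen estimator
$$\hat\Lambda_\theta(t)=\sum_{i:E_i^\theta\le t}\frac{\Delta_i}{\#\{i':E_{i'}^\theta\ge E_i^\theta\}}.$$
Let $T_\theta$ be the smaller of $\hat\Lambda_\theta^{-1}(\ell)$ and the $N$th largest of these residuals. Put
$$A_\theta(y|x)=\hat\Lambda_\theta\Big(\frac{y-u(x)}{v(x)}\Big),\qquad y_\theta(x)=u(x)+v(x)T_\theta.$$

Every ordered pair $(\theta,\theta')$ is now compared on $\mathcal D_2$. Write $\Gamma=A_\theta-A_{\theta'}$, with $\Gamma(-\infty|x)=0$. Set $\tau_0(x)=-\infty$ and, for $1\le j\le n$,
$$\tau_j(x)=\inf\{y\le y_\theta(x)\wedge y_{\theta'}(x):\Gamma(y|x)\ge2j\eta\},\qquad\inf\emptyset=\infty.$$
If $\tau_j(x)<\infty$, let $\tau_j'(x)$ be the first minimizer of $\Gamma(\cdot|x)$ on $[\tau_{j-1}(x),\tau_j(x))$. For a function $A(y|x)$, and with $\tau_j,\tau_j'$ evaluated at $X_i$, define
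$$V_j=\#\{i\in\mathcal D_2:Z_i\ge\tau_j\},$$
$$R_j(A)=\sum_{i\in\mathcal D_2:\,\tau_j<\infty}\big\{\Delta_iI(\tau_j'<Z_i\le\tau_j)-A(Z_i\wedge\tau_j|X_i)+A(Z_i\wedge\tau_j'|X_i)\big\}.$$
A member $\theta''$ of the pair is *rejected* if $|R_j(A_{\theta''})|>\eta(V_{j-1}\vee N)/4$ for some $j$. A candidate $\theta$ is *accepted* if no comparison rejects it, $\hat\Lambda_\theta(T_\theta)\ge\ell$, and at least $5N$ observations of $\mathcal D_2$ satisfy $Z_i\ge y_\theta(X_i)$.

The estimator is built in three steps. They involve a small constant $c_0$ and large constants $c_1,c_2$, chosen in that order in the Appendix.

**Step 1: location and scale.** Run the procedure with
$$\ell=z(s_b)+\frac1{2M^2},\qquad 1/h=\lceil\delta_n^{-1/\beta}\rceil,\qquad N=\lceil c_0nh^d\rceil,\qquad\eta=c_1\delta_n.$$
In each cube take an accepted $\theta=(u,v)$ and set
$$\hat m^0=u+v\hat\Lambda_\theta^{-1}(z(s_a)),\qquad \hat m^0+\hat\sigma^0=u+v\hat\Lambda_\theta^{-1}(z(s_b)).$$
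Let $\bar\Lambda$ be the Nelson–Aalen estimator based on the pooled residuals $(Z_i-\hat m^0(X_i))/\hat\sigma^0(X_i)$, $i\in\mathcal D_3$.

**Step 2: the tail.** Let $\ell=4,\dots,L$. If $2\alpha\le1+\kappa$, put $\hat\Lambda_\ell=\bar\Lambda$. Otherwise run the procedure at level $\ell$ with
$$1/h=\lceil(e^{\alpha\ell}/\delta_{n\ell})^{1/\beta}\rceil,\qquad N=\lceil c_0nh^de^{-(1+\kappa)\ell}\rceil,\qquad\eta=c_1\ell\delta_{n\ell}.$$
Take any one cube $Q$ and accepted candidate $\theta$ such that
$$\sup_Q(|u-\hat m^0|+|v-\hat\sigma^0|)\le c_2\delta_n,\tag{2.1}$$
and put $\hat\Lambda_\ell=\hat\Lambda_\theta$.

**Step 3: plug-in.** Define
$$\hat t_z=\begin{cases}\bar\Lambda^{-1}(z),&0<z\le2,\\ \hat\Lambda_\ell^{-1}(z),&\ell-2<z\le\ell-1,\quad4\le\ell\le L,\\ \hat t_{L-1},&z>L-1.\end{cases}$$
Set $\hat F^{-1}(s|x)=\hat m^0(x)+\hat\sigma^0(x)\hat t_{z(s)}$, and obtain $\hat m(x)$ by inserting this function in (1.2). If some step cannot be carried out, set $\hat F^{-1}=0$.

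## 3 Asymptotic results

Let $\beta>0$, $p>1$, $0<\alpha\le1$, $\kappa\ge0$ and $M\ge1$. Denote by $\mathcal P$ the class of distributions that satisfy (1.1) and assumptions (A1)–(A5) of the Appendix. These consist of (1.3) and the conditions mentioned just before it. All $O_P$ statements are uniform over the distributions satisfying the assumptions in force. Put
$$r_n=\delta_n+\Big(\frac{(\log n)^{7+3D}}{n}\Big)^{\nu/\gamma}.$$

**Theorem 3.1** *Assume (A1)–(A5). Then*
$$\sup_{x\in R_X}\int_0^1|\hat F^{-1}(s|x)-F^{-1}(s|x)|\,ds=O_P(r_n).$$
*If (A6) also holds, as it always does for the conditional mean, then*
$$\sup_{x\in R_X}|\hat m(x)-m(x)|=O_P(r_n).$$

**Theorem 3.2** *Let $m(x)=E(Y|X=x)$. There is a constant $M_0$, depending only on $d,\beta,p,\alpha,\kappa,s_a,s_b$, such that for all $M\ge M_0$, $x\in R_X$ and $\varsigma>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_{P\in\mathcal P}P\big(|\tilde m(x)-m(x)|\ge n^{-\nu/\gamma-\varsigma}\big)\ge\frac12,$$
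*where the infimum is over all estimators.*

**Theorem 3.3** *Let $m$ be the conditional mean and let $M$ be large enough. Consider the numbers $\rho'$ for which some estimator has uniform error $O_P(n^{-\rho'})$ over $\mathcal P$. Their supremum is the number $\rho$ in (1.4). If $\nu/\gamma>1/(2+D)$, the minimax uniform rate is exactly $(\log n/n)^{\beta/(2\beta+d)}$.*

**Remark 3.4** The follow-up condition (A5) is needed only to remove the truncation. Suppose that (A1)–(A4) hold with $p\ge2$, and fix $T$ with $P(E^0>T)>0$. By Lemmas A.5 and A.6, $\hat m^0$ and $\hat\sigma^0$ have uniform error $O_P(\delta_n)$. So has $1-e^{-\bar\Lambda}$ on $(-\infty,T]$, both in supremum norm and in $L^1$. Under (A6), plugging these in estimates the functional truncated at $T$ at rate $\delta_n$. For $d=1$ and $\beta=2$ this is $(\log n/n)^{2/5}$, whereas the bound of HVK is always larger than $n^{-3/8}$.

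**Remark 3.5** The limit theorems of HVK also extend to $m(x)$. Let $\mu_\varepsilon$ be the functional (1.2) of the error distribution, so that
$$m(x)=(1-\mu_\varepsilon)F^{-1}(s_a|x)+\mu_\varepsilon F^{-1}(s_b|x).$$
The proof of Theorem 3.1 shows that the version $\hat\mu_\varepsilon$ computed from $\hat t_z$ has error $O_P(r_n)$. Suppose in addition that $d=1$, that $\rho>3/8$, and that Theorem 3.2 of HVK applies to the two quantiles, with a truncation point beyond both. Call their estimators $\tilde q_a,\tilde q_b$ and the corresponding influence functions $B_a,B_b$.

Since $r_n=o((na_n)^{-1/2})$, the estimator $(1-\hat\mu_\varepsilon)\tilde q_a(x)+\hat\mu_\varepsilon\tilde q_b(x)$ has the representation in that theorem, centred at $m(x)$ and with influence function $(1-\mu_\varepsilon)B_a+\mu_\varepsilon B_b$. Asymptotic normality follows as in their Theorem 3.3.

**Remark 3.6** The term $\alpha D$ in $\gamma$ arises only when censoring and unknown regression functions occur together. Without censoring, the average of the residuals from $\mathcal D_3$ estimates $E\varepsilon$ with error $O_P(\delta_n+n^{-\nu})$. With censoring but known $m^0$ and $\sigma^0$, the proof of Theorem 3.1 for the pooled estimator goes through with $\gamma=1+\kappa$. In the distributions used for Theorem 3.2, the proportion of censored observations tends to zero.

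**Remark 3.7** When $\nu/\gamma\le1/(2+D)$ we determine the exponent, but not the factors of order $n^{o(1)}$. The lower bound uses censoring distributions that are discontinuous in $x$, so it does not cover classes with smooth censoring. The estimator depends on $\beta,\alpha,\kappa$ and $M$, though not on $p$. It makes polynomially many comparisons, but it is designed to establish the rate and has not been studied numerically.

## 4 Examples

*Densities without smoothness.* For $\alpha=1$ the middle condition in (1.3) only says that $(1+|t|)f(t)$ is bounded. There are then three regimes.

| follow-up | $0\le\kappa\le1$ | $1\le\kappa\le1+D$ | $\kappa\ge1+D$ |
|---|---|---|---|
| $\gamma$ | $1+\kappa+D$ | $2+D$ | $1+\kappa$ |

Take $\kappa=0$, which means that follow-up is complete with positive probability. The complete-data rate is attained if $p>2+d/\beta$ and is unattainable if $p<2+d/\beta$. For $p=2$ the exponent is $\beta/(2\beta+2d)$.

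*Smooth densities.* Suppose that $(1+|t|)^3|f''(t)|$ is bounded, in line with Theorem 3.2 of HVK. Since $f(t+2y)\ge0$, a second difference gives
$$f(t+y)\ge f(t)/2-cy^2(1+|t|)^{-3},\qquad 0\le y\le(1+|t|)/4.$$
Integrating in $y$ shows that $S(t)$ is at least a constant times the smaller of $(1+|t|)f(t)$ and $\{(1+|t|)f(t)\}^{3/2}$. We may therefore take $\alpha=1/3$. With $d=1$, $\beta=3$ and $p=2$, the untruncated mean is estimated at rate $(\log n/n)^{3/7}$ if $\kappa<1/6$. The condition $\rho>3/8$ of Remark 3.5 holds if $\kappa<1/3$.

*Normal errors.* In the homoscedastic simulation model of HVK, $Y$ and $C$ are conditionally normal with polynomial means and equal variances. Then (1.3) holds for every $p$, every $\alpha>0$ and every $\kappa>1$, with a suitable $M$. Hence $\nu/\gamma$ can be taken arbitrarily close to $1/2$, and the rate $\delta_n$ is attained for every $\beta$.

## Appendix: Proofs of main results

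The assumptions are as follows.

(A1) (i) $X$ has a density on $R_X$ with values in $[1/M,M]$.
(ii) Let $\underline\beta$ be the largest integer less than $\beta$. The derivatives of $m^0$ and $\sigma^0$ of orders $0,\dots,\underline\beta$ are bounded by $M$. Those of order $\underline\beta$ are Hölder with exponent $\beta-\underline\beta$ and constant $M$. Moreover $\sigma^0\ge1/M$.

(A2) $f\ge1/M$ on $[-1/M,1+1/M]$, and $P(E^0>1+1/M\,|\,X=x)\ge1/M$ for all $x$.

(A3) $E|\varepsilon|^p\le M$ and $E|E^0|\le M$.

(A4) $\varepsilon$ has a density $f$, and $(1+|t|)f(t)\le MS(t)^{1-\alpha}$ whenever $S(t)>0$.

(A5) $P(C^0\ge t)\ge S(t)^\kappa/M$ whenever $S(t)>0$.

(A6) $J$ is bounded. For $1\le j\le k$, $0<s_j<1$ and $f\ge1/M$ within distance $1/M$ of $t_{z(s_j)}$.

The sign $\lesssim$ hides constants that depend only on the fixed parameters. "With high probability" means with probability tending to one, uniformly over the class. Since $\varepsilon$ is independent of $(X,C)$, assumption (A5) gives the first bound below. The second follows from (A3) and Markov's inequality:
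$$P(E^0\ge t_z)\ge e^{-(1+\kappa)z}/M,\qquad|t_z|\lesssim e^{z/p}\qquad(z\ge1).\tag{A.1}$$
For a pair of functions $\theta=(u,v)$ write $\mathrm{dist}_Q(\theta)=\sup_Q(|u-m^0|+|v-\sigma^0|)/\sigma^0$.

Six lemmas prepare the upper bound and a seventh the lower bound.

**Lemma A.1** *Assume (A4). Let $u',v'$ be numbers with $|u'|+|v'-1|\le w$, and let $z\ge0$ satisfy $4Mwe^{\alpha z}\le1$. If $\Lambda(t)\wedge\Lambda(u'+v't)\le z$, then $|\Lambda(u'+v't)-\Lambda(t)|\le4Mwe^{\alpha z}$.*

**Proof.** By (A4), $S^\alpha$ is Lipschitz, with $|(S^\alpha)'(y)|\le\alpha M/(1+|y|)$. The points $t$ and $u'+v't$ are at most $w(1+|t|)$ apart, and $1+|y|\ge(1+|t|)/2$ between them. So the two values of $S^\alpha$ differ by at most $2\alpha Mw$. The larger is at least $e^{-\alpha z}$, so the ratio of the smaller to the larger is at least $1-2\alpha Mwe^{\alpha z}\ge1/2$. Now use $-\log(1-y)\le2y$ for $0\le y\le1/2$. ∎

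**Lemma A.2** *Assume (A4). Let $\theta$ be nonrandom with $\mathrm{dist}_Q(\theta)\le w$, and condition on the covariates of $n'\le n$ observations in $Q$. Let $\hat\Lambda$ be the Nelson–Aalen estimator of their residuals $E_i=E_i^\theta$, and put $\mathcal R(t)=\#\{i:E_i\ge t\}$. Suppose that $1\le N\le n'$, $z\ge0$ and*
$$w':=8Mwe^{\alpha z}\{1+\log(n'/N)\}\le1.$$
*Then, with probability at least $1-2n^{-3}$, for all $t$ with $\Lambda(t)\le z$ and $\mathcal R(t)\ge N$,*
$$|\hat\Lambda(t)-\Lambda(t)|\lesssim w'+\{(1+z)\log n/N\}^{1/2}+\log n/N.$$

**Proof.** Let $\Lambda_i$ be the cumulative hazard of $(Y_i-u(X_i))/v(X_i)$. By Lemma A.1, $|\Lambda_i-\Lambda|\le4Mwe^{\alpha z}$ wherever $\Lambda\le z$. The processes $W_i(t)=\Delta_iI(E_i\le t)-\Lambda_i(E_i\wedge t)$ are orthogonal martingales. If $\mathcal R(t)\ge N$, then
$$\hat\Lambda(t)-\Lambda(t)=\sum_i\int_{-\infty}^{E_i\wedge t}\frac{d(\Lambda_i-\Lambda)}{\mathcal R}+W(t),\qquad W(t)=\sum_i\int_{-\infty}^t\frac{I(\mathcal R\ge N)}{\mathcal R}\,dW_i.\tag{A.2}$$
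As $1/\mathcal R$ is nondecreasing, integration by parts bounds the $i$th integral in the first sum by $8Mwe^{\alpha z}/\mathcal R(E_i\wedge t)$. Ranking the residuals from the top gives
$$\sum_i1/\mathcal R(E_i\wedge t)\le1+\log(n'/N).$$
So the first sum is at most $w'$ in absolute value.

It follows that, on $\{t:\Lambda(t)\le z\}$, the predictable variation of $W$ is at most $(z+w')/N$. Its jumps are at most $1/N$. The supremum of $|W|$ over this set therefore exceeds $y$ with probability at most $2\exp[-Ny^2/\{2(z+w'+y)\}]$, by the Bernstein inequality for martingales with bounded jumps (van de Geer, 1995, Lemma 2.1). This gives the claim. ∎

The next lemma is deterministic. It only uses that uncensored residuals are not tied, which holds almost surely.

**Lemma A.3** *Suppose that $Q$ contains at most $2^KN$ observations of $\mathcal D_2$, where $1\le K\le n$ is an integer, and that neither $\theta$ nor $\theta'$ is rejected. Put $y^\circ=y_\theta\wedge y_{\theta'}$. Then at most $2N$ of these observations satisfy both*
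$$Z_i\ge y^\circ(X_i)\qquad\text{and}\qquad\max_{y\le y^\circ(X_i)}|A_\theta(y|X_i)-A_{\theta'}(y|X_i)|\ge2K\eta.$$

**Proof.** Up to $y^\circ$, the jumps of $\Gamma$ are at most $1/N\le\eta$. If $\tau_j<\infty$, we therefore have $\Gamma(\tau_{j-1})\le(2j-1)\eta$. Hence $\tau_{j-1}<\tau_j$ and $\Gamma(\tau_j)-\Gamma(\tau_j')\ge\eta$. Now
$$R_j(A_{\theta'})-R_j(A_\theta)=\sum_{i:\,\tau_j<\infty}\{\Gamma(Z_i\wedge\tau_j|X_i)-\Gamma(Z_i\wedge\tau_j'|X_i)\}.$$
Since $\tau_j'$ is a minimizer, each term is nonnegative, wherever $Z_i$ falls. The terms with $Z_i\ge\tau_j$ are at least $\eta$. As neither candidate is rejected, $\eta V_j\le\eta(V_{j-1}\vee N)/2$.

By induction $V_j\le(2^{-j}V_0)\vee N$, so $V_K\le N$. Every observation described in the lemma is counted in $V_K$ for one of the two orderings of the pair. ∎

We now consider the runs of the procedure in Steps 1 and 2. Put $\bar\ell=\ell\vee1$. Runs occur in Step 2 only when $\gamma=1+\kappa+\alpha D$. The choices in Section 2 thus give, in every run,
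$$\bar\ell h^\beta e^{\alpha\ell}\lesssim\eta/c_1,\qquad N\eta^2\gtrsim c_1^2\bar\ell^2\log n,\qquad nh^d/N\lesssim e^{(1+\kappa)\ell}.\tag{A.3}$$
The implied constants may depend on $c_0$, but not on $c_1$. Also, uniformly over the runs, $\bar\ell\eta\to0$, $N/\log n\to\infty$ and $h^\beta\ge n^{-2}$ for large $n$.

For small $c_0$, Chernoff's bound shows that, with high probability, every cube contains between $N$ and $Mnh^d$ observations of each subsample. We can then take $K\lesssim\bar\ell$ in Lemma A.3. Put $\omega=(2K+1)\eta$.

Let $\theta_*$ be the candidate obtained by rounding the Taylor polynomials of $m^0$ and $\sigma^0$ at $x_Q$. Then $\mathrm{dist}_Q(\theta_*)\lesssim h^\beta$. We write $\hat\Lambda_*,T_*,A_*,y_*,E_i^*$ for the quantities attached to it. Call an observation *long* if $E_i^0\ge t_{\ell+2\eta}$.

**Lemma A.4** *Assume (A1) and (A4), and let $c_1$ be large. With high probability, the following holds in all runs and all cubes.*

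*(a) If $Q$ contains at least $5N$ long observations of each of $\mathcal D_1$ and $\mathcal D_2$, then $\theta_*$ is accepted.*

*(b) For every accepted $\theta=(u,v)$ there is an $x\in Q$ such that*
$$t_{z-\omega}\le\frac{u(x)+v(x)\hat\Lambda_\theta^{-1}(z)-m^0(x)}{\sigma^0(x)}\le t_{z+\omega}\qquad\text{for all }\omega<z\le\ell-\omega.\tag{A.4}$$
*If $\theta_*$ is accepted, then (A.4) holds at $x=X_i$ for all but at most $2N$ of the long observations of $\mathcal D_2$ in $Q$.*

**Proof.** *Accuracy of $\theta_*$.* Apply Lemma A.2 with $z=\ell+1$, and use (A.3). There are at most $n\log n$ cubes in all the runs together. So, with high probability, $|\hat\Lambda_*(t)-\Lambda(t)|\le\eta/32$ for all $t\le t_{\ell+1}$ that do not exceed the $N$th largest residual.

If that residual is at least $t_{\ell+\eta}$, then $\hat\Lambda_*(t_{\ell+\eta})\ge\ell$, and hence $\hat\Lambda_*(T_*)\ge\ell$. In either case $T_*\le t_{\ell+\eta}$. For large $c_1$, Lemma A.1 now gives
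$$|A_*(y|x)-\Lambda(y|x)|\le\eta/16\qquad(x\in Q,\ y\le y_*(x)).\tag{A.5}$$
It also shows that long observations satisfy $E_i^*\ge t_{\ell+\eta}\ge T_*$.

*The candidate $\theta_*$ is not rejected.* Consider a comparison involving $\theta_*$, and an index $j$. Only observations with $Z_i\ge\tau_{j-1}$ contribute to $R_j$. So (A.5) gives
$$|R_j(A_*)-R_j(\Lambda(\cdot|\cdot))|\le\eta V_{j-1}/8.$$
Condition on $\mathcal D_1$, the covariates and the indicators $I(Z_i\ge\tau_{j-1})$. Then $R_j(\Lambda(\cdot|\cdot))$ is a sum of at most $V_{j-1}$ independent centred terms. The $i$th is bounded in absolute value by $1+\Lambda(Y_i|X_i)-\Lambda(\tau_{j-1}|X_i)$, which is one plus a standard exponential variable.

By Bernstein's inequality, the sum exceeds $\eta(V_{j-1}\vee N)/8$ in absolute value with probability at most $2\exp(-cN\eta^2)$, for an absolute constant $c$. The total number of tests is bounded by a fixed power of $n$. By (A.3), $\theta_*$ is thus never rejected, with high probability, when $c_1$ is large. Together with the first part, this proves (a).

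*A count.* With high probability, at most $2N$ residuals $E_i^*$ of $\mathcal D_2$ exceed the $N$th largest one of $\mathcal D_1$. To see this, order $\mathcal D_1\cup\mathcal D_2$ by decreasing $E_i^*$, with points outside $Q$ last and ties broken at random. If the claim fails, fewer than $N$ of the first $3N$ points belong to $\mathcal D_1$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-N/6}$.

*Proof of (b).* Let $\theta$ be accepted and put $y^\circ=y_\theta\wedge y_*$. By Lemma A.3 and (A.5), all but $2N$ of the observations of $\mathcal D_2$ with $Z_i\ge y^\circ(X_i)$ satisfy
$$|A_\theta(y|X_i)-\Lambda(y|X_i)|\le\omega\qquad(y\le y^\circ(X_i)).\tag{A.6}$$
There are two cases.

If $\hat\Lambda_*(T_*)\ge\ell$, then one of $A_\theta$ and $A_*$ is at least $\ell$ at $y^\circ$. So the same observations satisfy $A_\theta(y^\circ(X_i)|X_i)\ge\ell-\omega$. There are at least $3N$ of them, and they include all but $2N$ of the long ones.

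If $\hat\Lambda_*(T_*)<\ell$, then $T_*$ is the $N$th largest residual. By the count above, at least $3N$ observations satisfy $y_\theta(X_i)\le Z_i\le y_*(X_i)$. One of them satisfies (A.6), and for it $A_\theta(y^\circ(X_i)|X_i)\ge\ell$.

In either case, let $x$ be the covariate of such an observation. For $\omega<z\le\ell-\omega$, the point $\hat y=A_\theta^{-1}(z|x)$ is at most $y^\circ(x)$. By (A.6), $\Lambda(\hat y|x)\ge z-\omega$, and $\Lambda(y|x)<z+\omega$ for $y<\hat y$. This is (A.4). ∎

**Lemma A.5** *Assume (A1), (A2) and (A4). With high probability, $\mathrm{dist}_{R_X}(\hat m^0,\hat\sigma^0)\lesssim\delta_n$.*

**Proof.** Norms on a finite-dimensional space are equivalent. So there is an integer $k_0=k_0(\beta,d)$ with the following property. If $Q$ is divided into $k_0^d$ equal subcubes, then every polynomial $G$ of degree less than $\beta$ satisfies $|G|\ge\frac12\sup_Q|G|$ throughout one of them.

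By (A2), $\Lambda'\ge1/M$ on $[-1/M,1+1/M]$. In Step 1, every observation with $E^0>1+1/M$ is therefore long when $n$ is large. With high probability, each subcube contains at least $nh^d/(6M^2k_0^d)$ long observations of each subsample. This is at least $5N$ for small $c_0$. So $\theta_*$ is accepted in every cube, and Step 1 can be carried out.

By Lemma A.4(b), each subcube contains a point $x$ at which (A.4) holds for the chosen candidate. At this point $\hat m^0$ and $\hat m^0+\hat\sigma^0$ have error at most $M^2\omega\lesssim\delta_n$. Now let $G$ be the difference between either estimator and the Taylor polynomial of its target, and use $h^\beta\le\delta_n$. ∎

**Lemma A.6** *Assume (A1)–(A4). Fix $c>0$, and let $T$ satisfy $|T|\le1/c$ and $P(E^0\ge T+c)\ge c$. Then*
$$\sup_{t\le T}|\bar\Lambda(t)-\Lambda(t)|=O_P(\delta_n),\qquad\int_{-\infty}^T|\bar\Lambda(t)-\Lambda(t)|\,dt=O_P(\delta_n+n^{-\nu}).$$

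**Proof.** Condition on $\mathcal D_1\cup\mathcal D_2$, on the event of Lemma A.5. We use the notation of Lemma A.2, with $w\asymp\delta_n$. We have $\Lambda(T)\le\log(1/c)$ and, with high probability, $\mathcal R(T)\ge N:=\lceil cn/6\rceil$. The first claim follows from that lemma.

For the second, put $\Omega(t)=\max_i|\Lambda_i(t)-\Lambda(t)|$. For $t\le T$ these cumulative hazards are bounded, so
$$\Omega(t)\lesssim w\qquad\text{and}\qquad\Omega(t)\lesssim P\{|\varepsilon-t|\le w(1+|t|)\}.$$
By Fubini's theorem, $\int_{-\infty}^T\Omega\lesssim w(1+E|\varepsilon|)$. Integration by parts bounds the first sum in (A.2) by
$$\sum_i\Big\{\frac{\Omega(E_i\wedge t)}N+\Big(\frac1{\mathcal R(t)}-\frac1{n'}\Big)\sup_{y\le T}\Omega(y)\Big\}\lesssim\Omega(t)+\frac wn\#\{i:E_i<t\}.$$
The last term integrates to $wn^{-1}\sum_i(T-E_i)_+$. This is $O_P(w)$ because $E|E^0|\le M$.

Finally, for $t\le T$, $P(\Delta_i=1,E_i\le t)\lesssim(1+|t|)^{-p}$. Bounding $W$ by its total variation and by its variance gives
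$$E|W(t)|\lesssim\min\{(1+|t|)^{-p},\ n^{-1/2}(1+|t|)^{-p/2}\}.$$
Splitting at $1+|t|=n^{1/p}$ shows that the integral of this bound is $O(n^{-\nu}+n^{-1/2}\log n)$. ∎

For the last lemma, let $B$ be a positive integer and $\mathcal T=\{-B,\dots,B\}$. For $t\in\mathcal T$ put
$$I_t=\Big[1-\frac{2(t+B)+1}{20B},\ 1-\frac{2(t+B)}{20B}\Big].$$
These intervals lie in $[3/4,1]$, decrease with $t$, and are separated by gaps of length $1/(20B)$.

**Lemma A.7** *For each integer $r\ge1$ there are an integer $b_0$ and a constant $c_r^*>0$ such that the following holds for all large $B$. Let $\zeta=B^{-c_r^*}$, and let $\Pi_1$ be the uniform law of $(b,\pi)$ on $\{1,\dots,b_0\}\times\prod_{t\in\mathcal T}I_t$. There exist a probability law $\Pi_0$ on the same set and numbers*
$$\lambda_t=2^{-|t|}v_t/(100B),\qquad v_t\in[1,2],\quad t\in\mathbb Z,$$
*such that*
$$E_{\Pi_0}\big[b^j\Psi\{(\pi_t,\pi_t\lambda_{t-b})_{t\in\mathcal T}\}\big]=E_{\Pi_1}\big[b^j\Psi\{(\pi_t,(1+\zeta)\pi_t\lambda_{t-b})_{t\in\mathcal T}\}\big]$$
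*for all $0\le j<r$ and all polynomials $\Psi$ of degree at most $r$.*

**Proof.** Let $\mathbf a$ and $\mathbf e$ be multi-indices on $\mathcal T$ with $|\mathbf a|\le r$ and $\mathbf e\le\mathbf a$. Put
$$\phi_{j\mathbf e}(b)=b^j\prod_t\big(2^{|t|-|t-b|}v_{t-b}\big)^{e_t}.$$
It suffices to treat monomials $\Psi$, that is, to arrange that
$$E_{\Pi_0}[\phi_{j\mathbf e}(b)\pi^{\mathbf a}]=(1+\zeta)^{|\mathbf e|}E_{\Pi_1}[\phi_{j\mathbf e}(b)\pi^{\mathbf a}].\tag{A.7}$$

*Choice of the $v_t$.* Fix $\mathbf a$. There are at most $r_1=r2^r$ pairs $(j,\mathbf e)$. Let $b_0=r^2r_1$. Choose as many distinct values of $b$ as there are pairs, in such a way that the sets $\{t-b:a_t>0\}$ are disjoint. This is possible because each choice excludes at most $r^2$ values.

Form the square matrix $[\phi_{j\mathbf e}(b)]$ with these values of $b$ as rows. Its determinant is a polynomial in the $v_t$ of degree at most $rr_1$. To see that it is nonzero, assign $r$ rows to each $\mathbf e$, and let $\mathbf e(b)$ be the index assigned to row $b$. Different rows involve different variables. So the coefficient of $\prod_b\prod_tv_{t-b}^{e_t(b)}$ is, up to sign and a power of two, a product of nonzero Vandermonde determinants.

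There are at most $(2B+2)^r$ indices $\mathbf a$. The product of their determinants is thus a nonzero polynomial of degree less than $H=rr_1(2B+2)^r+1$. It cannot vanish at every point with coordinates in $\{1+i/H:1\le i\le H\}$. Fix a point $(v_t)$ of this grid where it does not vanish.

The matrix entries are then bounded in terms of $r$, and they are integer multiples of $(2^{b_0}H)^{-r}$. Each determinant is therefore at least $(2^{b_0}H)^{-rr_1}$ in absolute value. By Cramer's rule, for any $\zeta\in(0,1]$ there are functions $\chi_{\mathbf a}(b)$, vanishing off the chosen rows, such that
$$E_{\Pi_1}[\chi_{\mathbf a}\phi_{j\mathbf e}]=\{(1+\zeta)^{|\mathbf e|}-1\}\,E_{\Pi_1}[\phi_{j\mathbf e}]\,E_{\Pi_1}[\pi^{\mathbf a}]\qquad(j<r,\ \mathbf e\le\mathbf a).$$
They satisfy $|\chi_{\mathbf a}|\le\zeta B^c$, where $c$ depends only on $r$.

*Choice of $\Pi_0$.* Let $G_{\mathbf a'}(\pi)=\sum_{\mathbf a}l_{\mathbf a'\mathbf a}\pi^{\mathbf a}$, $|\mathbf a'|\le r$, be the products of Legendre polynomials that are orthonormal under $\Pi_1$. They are bounded in terms of $r$, and their coefficients are $O(B^r)$. The functions $\psi_{\mathbf a}=\sum_{\mathbf a'}l_{\mathbf a'\mathbf a}G_{\mathbf a'}$ are thus $O(B^{2r})$. They satisfy
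$$E_{\Pi_1}[\psi_{\mathbf a}\pi^{\mathbf a'}]=I(\mathbf a=\mathbf a')\qquad(|\mathbf a'|\le r).$$
Define
$$\frac{d\Pi_0}{d\Pi_1}=1+\sum_{|\mathbf a|\le r}\chi_{\mathbf a}(b)\psi_{\mathbf a}(\pi).$$
This is positive if $c_r^*$ is large. Since $b$ and $\pi$ are independent under $\Pi_1$, (A.7) holds. The case $j=0$, $\mathbf a=0$ shows that $\Pi_0$ has total mass one. ∎

We turn to the theorems.

**Proof of Theorem 3.1.** We first show that, with high probability, for all $4\le\ell\le L$ and $\ell-2<z\le\ell-1$,
$$|\hat t_z-t_z|\lesssim t_{z+\omega_\ell}-t_{z-\omega_\ell}+\delta_n(1+|t_z|),\qquad\text{where }\omega_\ell\lesssim\ell^2\delta_{n\ell}\le1/\log n.\tag{A.8}$$

Suppose that $2\alpha\le1+\kappa$. Then $\gamma\ge\alpha(2+D)$, so $\delta_ne^{\alpha\ell}\le\delta_{n\ell}$. Condition on $\mathcal D_1\cup\mathcal D_2$, on the event of Lemma A.5. By Lemma A.1, an observation with $E_i^0\ge t_{\ell+1}$ has estimated residual at least $t_\ell$. By (A.1) and Chernoff's bound, $\mathcal R(t_\ell)\ge N$ with high probability for all $\ell$, where $N\asymp ne^{-(1+\kappa)\ell}$.

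Since $\gamma\ge1+\kappa$, we have $\log n/N\lesssim\delta_{n\ell}^2$. Lemma A.2 then gives $\sup_{t\le t_\ell}|\bar\Lambda-\Lambda|\lesssim\ell\delta_{n\ell}$. Inverting as at the end of the proof of Lemma A.4 yields (A.8).

Suppose now that $2\alpha>1+\kappa$. By (A.1), some cube $Q$ of the run at level $\ell$ satisfies
$$P(X\in Q,\ E^0\ge t_{\ell+1})\ge h^de^{-(1+\kappa)(\ell+1)}/M.$$
For small $c_0$, and with high probability for all $\ell$, this cube contains $5N$ long observations of each subsample. So $\theta_*$ is accepted there. Here $\gamma<\alpha(2+D)$, which gives $h^\beta\le\delta_n$. By Lemma A.5, $\theta_*$ therefore satisfies (2.1) for large $c_2$, and Step 2 can be carried out.

Whichever cube and candidate are chosen, (2.1) gives $\mathrm{dist}_Q(\theta)\lesssim\delta_n$. By (A.4),
$$t_{z-\omega}\le u'+v'\hat t_z\le t_{z+\omega}$$
for numbers with $|u'|+|v'-1|\lesssim\delta_n$, and $\omega\lesssim\ell^2\delta_{n\ell}$. This again gives (A.8).

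By monotonicity and (A.1),
$$\int_{\ell-2}^{\ell-1}(t_{z+\omega_\ell}-t_{z-\omega_\ell})\,dz\le2\omega_\ell(t_\ell-t_{\ell-3})\lesssim\omega_\ell e^{\ell/p}.$$
Also $|\hat t_{L-1}|\lesssim e^{L/p}$. Hence, with high probability,
$$\int_2^\infty|\hat t_z-t_z|e^{-z}\,dz\lesssim\sum_{\ell=4}^L\ell^2\delta_{n\ell}e^{-\nu\ell}+e^{-\nu L}.$$
If $\nu>\gamma/(2+D)$, the sum is $O(\delta_n)$. Otherwise its terms increase, and it is at most $L^3\delta_{nL}e^{-\nu L}\le e^{-\nu L}$. In both cases the right side is $O(r_n)$.

For $z\le2$ we apply Lemma A.6 with $T=t_3$. This is permitted by (A.1), since (A4) gives $t_4-t_3\ge e^{-4}/M$. With high probability $\bar\Lambda(t_3)\ge2$, and then
$$\int_0^2|\hat t_z-t_z|\,dz=\int_{-\infty}^\infty|\bar\Lambda\wedge2-\Lambda\wedge2|\,dt\le\int_{-\infty}^{t_3}|\bar\Lambda-\Lambda|\,dt=O_P(r_n).$$
The last step uses $\gamma\ge1$. Substituting $z=z(s)$, we conclude that $\int_0^1|\hat t_{z(s)}-t_{z(s)}|\,ds=O_P(r_n)$. With Lemma A.5 this proves the first assertion.

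Under (A6), $z\mapsto t_z$ is Lipschitz near each $z(s_j)$. So $\hat t_{z(s_j)}-t_{z(s_j)}=O_P(\delta_n)$, by (A.8) if $z(s_j)>2$ and by the first part of Lemma A.6 otherwise. As $J$ is bounded, the second assertion follows. ∎

**Proof of Theorem 3.2.** We may take $\varsigma$ small. Put $q=n^{-(1+\varsigma)/\gamma}$. Let $U$ have density $g(t)\propto\exp\{-1/(1-t^2)\}$ on $(-1,1)$. Then $\int(g^{(j)})^2/g<\infty$ for all $j$. The hazard of $U$ is $O((1-t)^{-2})$, while $P(U>t)$ decreases faster than any power of $1-t$. Hence
$$g(t)\lesssim P(U>t)^{1-\alpha}.\tag{A.9}$$
Throughout, $X$ is uniform and $Y=\mu(X)+\xi$, with $\xi$ independent of $(X,C)$. We construct two hypotheses, indexed by $\iota=0,1$. We first treat the main case $\gamma=\alpha D+\min(2\alpha,1+\kappa)$.

*The error distributions.* Fix an integer $r>4/\varsigma$ and apply Lemma A.7 with $B=\lceil2\log_2n\rceil$. Put
$$w=q^\alpha,\qquad\lambda_t^\iota=(1+\iota\zeta)\lambda_tI(|t|\le B-b_0).$$
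Call the interval $(3+tw,3+(t+1)w)$ *block $t$*. Note that $Bw\to0$.

With probability $1-q$, let $\xi=U$. With probability $q$, go through the blocks in increasing order, stopping in block $t$ with conditional probability $\lambda_t^\iota$. If a stop occurs, $\xi$ is uniform on that block. Otherwise $\xi=q^{-1/p}(6+U)$.

The conditional probability of no stop is $p_\iota=\prod_t(1-\lambda_t^\iota)\ge1/2$, and $p_0-p_1\ge p_0\zeta\lambda_0\ge\zeta/(200B)$. Since $\nu/\gamma<1$, for large $n$ the two means satisfy
$$E_0\xi-E_1\xi\ge6q^\nu(p_0-p_1)-4q>2n^{-\nu/\gamma-\varsigma}.\tag{A.10}$$

*The regression functions.* Partition $R_X$ into cubes of side $h$, where $1/h=\lceil(w\log n)^{-1/\beta}\rceil$. Set aside a cube containing the given point $x$, and let $\mu=0$ there. Then $m(x)=E_\iota\xi$.

For every other cube $Q$, draw $(b,\pi)$ from $\Pi_\iota$, independently across cubes, and let $\mu=bw\,\varphi((\cdot-x_Q)/h)$ on $Q$. Here $\varphi$ is a fixed smooth function with values in $[0,1]$ and compact support in $(-1/2,1/2)^d$, equal to one on $[-1/4,1/4]^d$. Call $x_Q+h[-1/4,1/4]^d$ the *core* of $Q$.

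*The censoring distributions.* Outside the cores let $C=2$. In a core, $C=2$ with probability $1-q^\kappa$. Otherwise $C$ takes values in $\{3+tw:t\in\mathcal T\}\cup\{8q^{-1/p}\}$, with
$$P(C>3+tw\mid X,\ C\ne2)=\frac{\pi_t}{\prod_{-B\le s<t}(1-\lambda_{s-b}^\iota)},\qquad t\in\mathcal T.$$
Since $\lambda_s^\iota<1/(20B)\le\pi_t-\pi_{t+1}$, the right side is nonincreasing in $t$. It lies in $[3/4,1]$. So this defines a distribution.

*Membership in $\mathcal P$.* The following bounds hold for all parameter values once $n$ is large, with constants that do not depend on $\varsigma$.

The Hölder norm of $\mu$ is $O(b_0w/h^\beta)=o(1)$. The $s_a$- and $s_b$-quantiles of $\xi$ converge to those of $U$. Hence $\varepsilon$ is an affine function of $\xi$ whose coefficients converge, with positive limiting slope. As $C\ge2$, (A1) and (A2) follow. Assumption (A3) follows from $E|\xi|^p\lesssim1$ and $|Z|\le|Y|$.

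On $(-1,1)$ and on $(5q^{-1/p},7q^{-1/p})$, (A4) follows from (A.9). On the blocks, the density of $\xi$ is at most $q/w=q^{1-\alpha}$ and its survival function is at least $q/2$. So (A4) holds there too.

Finally, $P(C-\mu(X)\ge t)=1$ for $t\le1$. For $1<t<7q^{-1/p}$ this probability is at least a constant times $q^\kappa$, while $P(\xi>t)\le q$. This gives (A5). All the distributions therefore lie in $\mathcal P$ when $M\ge M_0$.

*Reduction to one cube.* Call an observation *early* if $\xi<1$, *lost* if $\xi>1$ and $C=2$, and *late* otherwise. The joint law of the covariates and these types depends neither on $\iota$ nor on the parameters $(b,\pi)$.

We have $nh^d\asymp nq^{\alpha D}(\log n)^D$, which exceeds a positive power of $n$ when $\varsigma$ is small. In particular there are at most $n$ cubes. By the choice of $\gamma$, for large $n$,
$$nh^d\max(q^{1+\kappa},w^2)\le n^{-\varsigma/2}.\tag{A.11}$$
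The probability that some cube contains more than $r$ late observations is thus at most $n^{1-\varsigma r/2}\to0$. With probability tending to one, no cube contains more than $2nh^d$ observations. Condition on covariates and types for which both bounds hold. Under either mixture, the data in different cubes are then independent.

Fix a cube with parameters $(b,\pi)$. Lost observations equal $(Z,\Delta)=(2,0)$. A late observation has one of the following *outcomes*, where $\lambda=\lambda_{t-b}^\iota$.

| outcome | probability |
|---|---|
| censored before block $-B$ | $1-\pi_{-B}$ |
| uncensored in block $t\in\mathcal T$ | $\pi_t\lambda$ |
| censored at the end of block $t<B$ | $\pi_t-\pi_t\lambda-\pi_{t+1}$ |
| uncensored beyond block $t=B$ | $\pi_t-\pi_t\lambda$ |

In a core, $\mu$ shifts the response by a whole number of blocks. So the position within a block is uniform whatever the parameters.

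Reveal $\mu(X_i)+U_i$ for each early observation. For each late observation reveal $q^{1/p}\mu(X_i)+U_i$, whether or not its variable $U_i$ was used. Given $(b,\pi)$, these variables are independent of the outcomes. Under both hypotheses their joint density is
$$\Phi_b(y)=\prod_ig(y_i-bw_i),$$
with known $w_i\in[0,w]$. The data in the cube are obtained from these variables and the outcomes by a randomization that involves no parameter. It therefore suffices to compare the two mixture laws of the revealed variables and the outcomes.

*Comparison of the mixtures.* Regard $b$ as a real variable. Where $\Phi_b>0$,
$$\frac{\partial_b^r\Phi_b}{\Phi_b}=r!\sum_{|\mathbf j|=r}\prod_i\frac{(-w_i)^{j_i}}{j_i!}\,\frac{g^{(j_i)}}{g}(y_i-bw_i),$$
and elsewhere $\partial_b^r\Phi_b=0$. Group the terms according to the set $\{i:j_i>0\}$. Since $\int g^{(j)}=0$ for $j\ge1$, different groups are orthogonal under $\Phi_b$. There are at most $(2nh^d)^r$ groups, each with second moment $O(w^{2r})$.

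By (A.11), $\|\partial_b^r\Phi_b\|_1=O(n^{-\varsigma r/4})$. For $b\le b_0$, the $L^1$ distance between $\Phi_b$ and its Taylor polynomial of degree $r-1$ in $b$ is of the same order.

Now make two replacements in each mixture. First replace $\lambda_{t-b}^\iota$ by $(1+\iota\zeta)\lambda_{t-b}$ in the table. The entries remain probabilities, and the $L^1$ error is $O(2^{-B})=O(n^{-2})$. Then replace $\Phi_b$ by its Taylor polynomial.

The joint probability of the outcomes of at most $r$ late observations is a polynomial of degree at most $r$ in the variables $(\pi_t,\pi_t\lambda)$. By Lemma A.7, the two modified mixtures coincide. Summing over the cubes, the total variation distance between the two laws of the sample is at most
$$O(n^{-1}+n^{1-\varsigma r/4})+o(1)\longrightarrow0.$$
By (A.10), no estimate is within $n^{-\nu/\gamma-\varsigma}$ of both values of $m(x)$. The two averaged error probabilities therefore add up to at least $1-o(1)$. This proves the theorem in the main case.

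*The case $\gamma=1+\kappa$.* Let $\mu=0$. Let $\xi=U$ with probability $1-q$, and $\xi=q^{-1/p}(5+\iota+U)$ otherwise. Let $C=8q^{-1/p}$ with probability $q^\kappa$, and $C=2$ otherwise. Membership in $\mathcal P$ is checked as above. The two means differ by $q^\nu$, which exceeds $2n^{-\nu/\gamma-\varsigma}$ for large $n$. The two laws of the sample are at total variation distance at most $nq^{1+\kappa}=n^{-\varsigma}$. The same conclusion follows. ∎

**Proof of Theorem 3.3.** For large $M$, the class $\mathcal P$ contains the uncensored regression model with uniform design, standard normal errors and regression function in a $\beta$-Hölder ball. In that model there is a $c>0$ such that the worst-case probability of a uniform error of at least $c\delta_n$ stays bounded away from zero, for every sequence of estimators (Stone, 1982). Together with Theorem 3.2, this excludes every exponent larger than $\rho$.

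By Theorem 3.1 every exponent smaller than $\rho$ is attained. If $\nu/\gamma>1/(2+D)$, then $r_n=O(\delta_n)$, which gives the last assertion. ∎
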